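# STRINGENT ESTIMATION OF A NORMAL MEAN UNDER AN ARBITRARY COMPACT GROUP

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A group leaving a decision problem invariant cuts the parameter space into orbits. A statistician who is told the orbit can use the best invariant rule for it. Cogburn [7] called the least uniform price of not being told the *excess*, and called a rule paying no more than this price *stringent*. He argued that the excess should be small when the data say much about the slice in which the parameter lies, and he explained the James–Stein estimator in this way, with spheres as slices. The question remains which slicings do have a small excess.

This paper answers that question for the orbits of every compact group acting orthogonally on a normal mean. Let $n$ be the dimension of the mean and $d$ the dimension of the space of orbits. Under total squared error, with no restriction on the mean, the excess $e_G$ satisfies

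$$d\le e_G\le C\,d\log^2\!\big(2\min(d,n/d)\big),$$

where $C$ is an absolute constant. So the excess is bounded exactly when $d$ is bounded. It is negligible beside the minimax risk $n$ exactly when $d/n\to0$. I do not know whether the logarithmic factor can be removed.

Section 2 states the theorem and proves the lower bound. Section 3 shows that, apart from $O(d)$ coordinates, every group action reduces to a list of matrix problems. Section 4 proves an inequality for polynomials with real zeros. Section 5 uses it to solve the matrix problems and completes the proof. Section 6 gives two examples.

Earlier work treats particular groups. For the full orthogonal group see James and Stein [13] and Beran [3]; for its action on several vectors, Efron and Morris [9]; and for permutations, Hannan and Robbins [11] and Liang and Han [15]. For a single matrix, see Gavish and Donoho [10], Bun, Allez, Bouchaud and Potters [6], and Pourkamali and Macris [19]. Their optimality statements are asymptotic and restrict the rank or spectrum of the mean. The hindsight benchmark below extends that of Ledoit and Péché [14] for covariance matrices, for which Lin and Pan [16] obtain rates under spectral regularity conditions. McCormack and Hoff [18] propose estimating the orbit and then using the best invariant rule. I know of no earlier determination of the excess in this problem for a general group.

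**2. Stringency relative to a group.** The letters $C$ and $c$ denote positive absolute constants whose values may change. We use the following notation.

1. $V$ is a Euclidean space of dimension $n\ge1$. We observe $X=\theta+Z$, with $Z$ standard normal in $V$. The *risk* is $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$.

2. $G$ is a closed subgroup of $O(V)$, with Lie algebra $\mathfrak g$. The *normal space* at $x$ is $N(x)=(\mathfrak gx)^\perp$, and $N_x$ is the orthogonal projection onto it. The dimension of the orbit space is $d=\min_x\dim N(x)\ge1$.

3. The *envelope* and the *excess* are, as in [7],
$$r_G(\theta)=\inf_\delta\sup_{g\in G}R(g\theta,\delta),\qquad e_G=\inf_\delta\sup_{\theta\in V}\{R(\theta,\delta)-r_G(\theta)\}.$$

4. The *hindsight risk* is $\underline r(\theta)=E_\theta\|\theta-N_X\theta\|^2$. It is constant on orbits. When $G$ rotates the rows and columns of a real matrix, it is the risk of keeping the singular vectors of $X$ and choosing their coefficients with full knowledge of $\theta$.

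LEMMA 2.1. *Every $G$-invariant prior $\pi$ has Bayes risk at least $\int\underline r\,d\pi$. In particular $r_G\ge\underline r$.*

PROOF. The Bayes rule is $x+\nabla\log m(x)$, where the marginal density $m$ is invariant. It therefore takes its value in $N(x)$. For the last assertion, take the invariant prior on one orbit.

THEOREM 2.1. *For every $G$ there is an estimator $\delta$ such that, for all $\theta\in V$,*
$$R(\theta,\delta)\le\underline r(\theta)+C\,d\log^2\!\big(2\min(d,n/d)\big).\tag{2.1}$$
*Moreover,*
$$d\le e_G\le C\,d\log^2\!\big(2\min(d,n/d)\big).\tag{2.2}$$

By Lemma 2.1, (2.1) gives the upper bound in (2.2). It also shows that one rule comes within the same amount of the Bayes risk of every invariant prior. We prove (2.1) at the end of Section 5.

PROOF OF THE LOWER BOUND. Let $\theta_0$ lie on a principal orbit. This orbit has dimension $n-d$, and a neighborhood of it is equivariantly diffeomorphic to its product with a ball [5]. Let $B_t$ be the ball of fixed radius $b$ about $t\theta_0$. As $t\to\infty$, the sets $G\theta-\theta$ converge on bounded sets to $\mathfrak g\theta_0$, uniformly in $\theta\in B_t$.

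Knowing the orbit, estimate $\theta$ by the point of the orbit nearest $X$. The error is at most $2\|Z\|$ and converges to the projection of $Z$ on $\mathfrak g\theta_0$. Hence $\limsup_t\sup_{B_t}r_G\le n-d$. The minimax risk over $B_t$ does not depend on $t$, and tends to $n$ as $b\to\infty$. Thus $e_G\ge d$.

**3. The structure of the normal spaces.** Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $\alpha=\dim_{\mathbb R}\mathbb F$. A *classical space* is one of the following, with inner product $\operatorname{Re}\operatorname{tr}x^*y$ and the indicated action of unitary matrices $u,v$:

- the rectangular space $\mathbb F^{p\times q}$, $p\le q$, with $x\mapsto uxv$;
- the Hermitian $q\times q$ matrices over $\mathbb F$, or the skew-Hermitian ones over $\mathbb R$ or $\mathbb H$, with $x\mapsto uxu^*$;
- the complex symmetric or skew-symmetric $q\times q$ matrices, with $x\mapsto uxu^T$.

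The last seven are called *square*. For them put $p=q$, except that $p=\lfloor q/2\rfloor$ for real and complex skew-symmetric matrices.

Let $\mathcal C_{k,k'}(x)$ be the cone of all $\nu$ in the space such that
$$\nu x^*-x\nu^*\quad\text{and}\quad x^*\nu-\nu^*x$$
differ from scalar matrices by matrices of rank at most $k$ and $k'$, respectively. A scalar matrix means a central multiple of the identity.

THEOREM 3.1. *There are an orthogonal decomposition $V=V_0\oplus V_1\opl/cdots$ and integers $k_j,k_j'\ge0$ with the following properties. For $j\ge1$, $V_j$ is identified isometrically with a classical space, or with the traceless part of a Hermitian one. If $\nu\in N(x)$, then $\nu_j\in\mathcal C_{k_j,k_j'}(x_j)$ for all $j\ge1$. Finally,*
$$\dim V_0+\sum_{j\ge1}(p_j+k_jp_j+k_j'q_j)\le Cd.\tag{3.1}$$

We use two known facts. Write $\mathfrak{su}(q,\mathbb F)$ for $\mathfrak{so}(q)$, $\mathfrak{su}(q)$ or $\mathfrak{sp}(q)$; its dimension is $\alpha q^2/2+O(q)$.

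(A) *A compact simple Lie algebra $\mathfrak a$ of sufficiently large dimension is some $\mathfrak{su}(q,\mathbb F)$. Its nontrivial real irreducible modules of dimension at most $5\dim\mathfrak a$ are $\mathbb F^q$ and the square spaces over $\mathbb F$, taken traceless if Hermitian. The first has commutant $\mathbb F$. The others have dimension $\dim\mathfrak a+O(q)$ and commutant $\mathbb R$ or $\mathbb C$.* This follows from Weyl's dimension formula; see also [17, Theorem 5.1], read in large characteristic.

(B) *For large $p$, a proper subalgebra of $\mathfrak{su}(p,\mathbb F)$ that acts irreducibly over $\mathbb F$ on $\mathbb F^p$ has dimension at most $0.3\alpha p^2$.* This follows from Dynkin's classification [8]. The largest cases have dimension $\alpha p^2/4+O(p)$.

PROOF OF THEOREM 3.1. For a $\mathfrak g$-invariant subspace $U$, put $d(U)=\dim U-\max_{x\in U}\dim\mathfrak gx$. This is superadditive over direct sums, and at least 1 if $U\ne0$. So $V$ has at most $d$ irreducible summands. The center of $\mathfrak g$ acts on each through an algebra of dimension at most 1. Discarding the center thus enlarges $N(x)$ and at most doubles $d$. We may therefore assume $\mathfrak g$ semisimple. Fix an orthogonal decomposition of $V$ into irreducible summands.

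The complexification of a nontrivial summand $U$ is $Y$ or $Y\oplus\bar Y$, where $Y=Y_1\otimes\cdots\otimes Y_t$ has one irreducible factor for each simple ideal acting on $U$. Order the factors by their dimensions, $D_1\ge\cdots\ge D_t\ge2$. Say that the first ideal *leads* $U$ and the others *follow*. Let $y(U)$ be the total dimension of the followers, and extend $y$ additively to sums of summands.

If the complexification is $Y$, each $Y_i$ is self-dual, so its ideal has dimension at most $D_i(D_i+1)/2$. Otherwise the ideal has dimension at most $D_i^2$, and $\dim U=2\dim Y$. Since $\dim Y\ge D_1D_i2^{t-2}$ for $i\ge2$, and $(t-1)2^{2-t}\le1$, in both cases
$$y(U)\le\frac{D_1+1}{2D_1}\dim U\le\frac34\dim U.\tag{3.2}$$

For a simple ideal $\mathfrak a$, let $U_{\mathfrak a}$ be the sum of the summands it leads, and $f_{\mathfrak a}$ the number in which it follows. Call $\mathfrak a$ *dominant* if $f_{\mathfrak a}=0$, and then put
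$$d_{\mathfrak a}=d(U_{\mathfrak a}),\qquad \tau_{\mathfrak a}=\dim U_{\mathfrak a}-\max_x\dim\mathfrak ax-y(U_{\mathfrak a}).$$
Then $\tau_{\mathfrak a}\le d_{\mathfrak a}$ and $\sum d_{\mathfrak a}\le d$. Bound $\dim\mathfrak bx$ by $\dim\mathfrak b$ for each nondominant $\mathfrak b$, and use $y(V)=\sum f_{\mathfrak b}\dim\mathfrak b$ and (3.2). With $V^{\mathfrak g}$ the fixed subspace, this gives
$$d\ge\dim V^{\mathfrak g}+\sum_{\mathfrak b\text{ nondominant}}\Big\{\tfrac14\dim U_{\mathfrak b}+(f_{\mathfrak b}-1)\dim\mathfrak b\Big\}+\sum_{\mathfrak a\text{ dominant}}\tau_{\mathfrak a}.$$
We shall find in every case that $\tau_{\mathfrak a}\ge-Cd_{\mathfrak a}$. It follows that
$$\dim V^{\mathfrak g}+\sum_{\mathfrak b\text{ nondominant}}\{\dim U_{\mathfrak b}+(f_{\mathfrak b}-1)\dim\mathfrak b\}\le Cd.\tag{3.3}$$
Put $V^{\mathfrak g}$ and these $U_{\mathfrak b}$ into $V_0$.

Now fix a dominant $\mathfrak a$ and a sufficiently small absolute $\epsilon>0$. If $d_{\mathfrak a}\ge\epsilon\dim U_{\mathfrak a}$, put $U_{\mathfrak a}$ into $V_0$; here $\tau_{\mathfrak a}\ge-\dim U_{\mathfrak a}\ge-Cd_{\mathfrak a}$.

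Otherwise $\dim U_{\mathfrak a}>1/\epsilon$, and (3.2) with $\tau_{\mathfrak a}\le d_{\mathfrak a}$ gives $\dim U_{\mathfrak a}\le5\dim\mathfrak a$. By (A), $\mathfrak a=\mathfrak{su}(q,\mathbb F)$ with $q$ large, and $U_{\mathfrak a}=U'\oplus U''$. Here $U'$ consists of $p\le3q$ copies of $\mathbb F^q$, and $U''$ of $s\le6$ square spaces. The other ideals act through the commutant of $\mathfrak a$.

*Case 1: $s\ge1$.* Since $y(U'')\le C$,
$$\tau_{\mathfrak a}\ge\tfrac14\dim U'+(s-1)\dim\mathfrak a-Cq.$$
As $\tau_{\mathfrak a}<5\epsilon\dim\mathfrak a$, we have $s=1$. The other ideals then act trivially on $U''$. The spectrum of a matrix in $U''$ is therefore invariant, so $d_{\mathfrak a}\ge cq$. Hence $\tau_{\mathfrak a}\ge-Cd_{\mathfrak a}$ and $\dim U'\le Cd_{\mathfrak a}$.

Put $U'$ into $V_0$ and take $U''$ as a $V_j$. Orthogonality of $\nu$ to $\mathfrak ax$ says that $\nu_jx_j^*-x_j\nu_j^*$, plus a skew-Hermitian term of rank at most $2p$ coming from $U'$, is orthogonal to $\mathfrak{su}(q,\mathbb F)$. The sum is thus scalar. The matrix $x_j^*\nu_j-\nu_j^*x_j$ is the negative or the transpose of $\nu_jx_j^*-x_j\nu_j^*$. So $k_j=k_j'=2p$ will do, and the contribution to (3.1) is at most $Cd_{\mathfrak a}$.

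*Case 2: $s=0$.* Take $V_j=U_{\mathfrak a}=\mathbb F^{p\times q}$, with $\mathfrak a$ acting on the right and the other ideals on the left. If $p>q$, we pass to adjoints at the end. Since $\mathfrak a$ acts on nothing else, $x_j^*\nu_j-\nu_j^*x_j$ is scalar. If $k$ is a rank bound on the other side, the contribution to (3.1) is at most $p+kp$.

The summands correspond to a decomposition of $\mathbb F^p$ into irreducible subspaces of dimensions $m_1\ge m_2\ge\cdots$. Put $\bar p=\min(p,q)$ and $\bar m=\min(m_1,q)$. Singular values are invariant, so $d_{\mathfrak a}\ge\bar p\ge p/3$. Using the $\mathfrak a$-invariance of $x_jx_j^*$ if $p\le q$, and $\dim\mathfrak ax\le\dim\mathfrak a$ otherwise,
$$\dim U_{\mathfrak a}-\max_x\dim\mathfrak ax\ge\tfrac\alpha2\bar p(2p-\bar p)-Cp.$$
The followers of the $i$th summand lie in $\mathfrak{su}(m_i,\mathbb F)$. By this and (3.2), their total dimension is at most $\frac\alpha2m_i\min(m_i,q)+Cm_i$. Therefore
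$$\tau_{\mathfrak a}\ge\tfrac\alpha2\{\bar p(2p-\bar p)-p\bar m\}-Cp\ge\tfrac\alpha2\bar p(p-\bar m)-Cp.\tag{3.4}$$
So $\tau_{\mathfrak a}\ge-Cd_{\mathfrak a}$, which completes the proof of (3.3). Also $p(p-\bar m)\le Cd_{\mathfrak a}$. These constants do not depend on $\epsilon$.

If $d_{\mathfrak a}\ge\epsilon p^2$, take $k=p$. Otherwise $p$ is large and $\bar m\ge0.99p$. The followers of the first summand must then form all of $\mathfrak{su}(m_1,\mathbb F)$. If they did not, (B) would improve (3.4) by $0.19\alpha p^2$, contradicting $\tau_{\mathfrak a}<\epsilon p^2$. Call this simple ideal $\mathfrak b$, and let $b$ be the total dimension of the other summands of $V$ on which it acts.

If $b\le\frac12\dim\mathfrak b$, then by (A) those summands consist of at most $b/m_1$ copies of $\mathbb F^{m_1}$. Orthogonality to $\mathfrak bx$ makes the leading $m_1\times m_1$ corner of $\nu_jx_j^*-x_j\nu_j^*$ scalar up to rank $2b/m_1$. Take $k=2b/m_1+2(p-m_1)$. If $b>\frac12\dim\mathfrak b$, take $k=p$. In both cases
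$$kp\le Cd_{\mathfrak a}+C\min(b,\dim\mathfrak b).$$
If $f_{\mathfrak b}=1$, then $\mathfrak b$ arises from only one $\mathfrak a$, and $b=\dim U_{\mathfrak b}$. If $f_{\mathfrak b}\ge2$, it arises at most $2(f_{\mathfrak b}-1)$ times. Summing and using (3.3) proves (3.1).

**4. An inequality for polynomials with real zeros.** Let $P$ be a real polynomial of degree $D\ge1$ with only real zeros. Let $\Psi$ be the greatest convex minorant of
$$W(x)=3x^2-\log|P(x)|.$$
Between zeros $W$ is smooth and convex. So the contact set $\Gamma=\{W=\Psi\}$ is a finite union of closed intervals. It includes two half-lines and excludes the zeros. The function $\Psi$ is $C^1$, and its second derivative $\sigma=W''1_\Gamma$ is bounded. We also regard $\sigma$ as a measure.

For $M>0$, let $h_M(x)$ be the least $h\ge200$ such that
$$s\,\sigma[x-s,x+s]\le M+hs^2\quad\text{for all }s>0.\tag{4.1}$$
Write $\#B$ for the number of zeros in $B$.

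LEMMA 4.1. *For $h\ge200$, the zeros $\mu$ with $h_M(\mu)>h$ can be covered by at most $CD/(Mh)$ intervals $B$, with $\sum\#B\le CD/h$.*

PROOF. Put $u=W-\Psi\ge0$, which is integrable with compact support. Put $\phi=3x^2-\Psi=\log|P|+u$. Then $f=-\phi''=\sigma-6$ is bounded and $O(x^{-2})$. Let $T_y$ be convolution with the Poisson kernel, and set
$$v(x,y)=\partial_yT_y\phi(x)=\sum_\mu\frac y{(x-\mu)^2+y^2}+\partial_yT_yu(x).$$
Harmonicity gives $\partial_yv=T_yf$. Thus $v$ extends continuously to $y=0$, and it tends uniformly to 0 as $y\to\infty$. For $y>0$ we have $\int v\,dx=\pi D$. This persists at $y=0$, since $v$ is bounded and $O(x^{-2})$ uniformly in $y\le1$. Also $\int v(x,0)f(x)\,dx=-\int_0^\infty\langle T_yf,f\rangle\,dy$. Hence
$$\int v(x,0)\,\sigma(dx)+\mathcal E=6\pi D,\qquad\mathcal E=\int_0^\infty\|T_{y/2}f\|_2^2\,dy.\tag{4.2}$$

For $x\in\Gamma$ we have $u(x)=0$ and $P(x)\ne0$, so
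$$v(x,0)=\lim_{y\downarrow0}T_yu(x)/y=\sup_yT_yu(x)/y\ge0.$$
Both terms in (4.2) are therefore nonnegative. Since $|\partial_yT_yu|\le T_yu/y$, we also have on $\Gamma$
$$\sum_\mu\frac y{(x-\mu)^2+y^2}\le v(x,y)+v(x,0)=2v(x,0)+\int_0^yT_tf(x)\,dt.\tag{4.3}$$

Each zero to be covered is the center of an interval $B$, of half-length $s_B$, that violates (4.1). So
$$\sigma(B)>hs_B,\qquad\sigma(B)^2>4Mh.\tag{4.4}$$
Pass to a minimal subfamily with the same union. No point lies in more than two of its members.

For $x\in B$ and $s_B\le y\le2s_B$, we have $T_y\sigma(x)\ge\sigma(B)/(16s_B)$, and hence $T_yf(x)\ge\sigma(B)/(32s_B)$. Integrating the square over these rectangles gives
$$\sum\sigma(B)^2\le C\mathcal E\le CD.\tag{4.5}$$

Next take $y=s_B$ in (4.3), integrate over $B$ against $\sigma$, and sum. With $\sigma_t=\sigma\sum_{s_B>t}1_B\le2\sigma$, this gives
$$\sum\frac{\#B\;\sigma(B)}{5s_B}\le CD+\int_0^\infty\langle T_{t/2}f,T_{t/2}\sigma_t\rangle\,dt.$$
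Where $T_{t/2}f\ge6$, the product inside is at most $4(T_{t/2}f)^2$. Elsewhere it is at most $6T_{t/2}\sigma_t$. So the integral is at most $4\mathcal E+6\sum s_B\sigma(B)$, which is at most $CD$ by (4.4) and (4.5). This bound and (4.5), combined with (4.4), prove the lemma.

**5. Estimation in a classical space.** Write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms.

THEOREM 5.1. *In each classical space there is an estimator $\hat\theta$ such that, for all $\theta$ and all integers $k,k'\ge0$, with $\rho=\min(p,1+k+k')$,*
$$E_\theta\sup_{\nu\in\mathcal C_{k,k'}(X),\ \|\nu\|\le1}\langle\theta-\hat\theta,\nu\rangle^2\le C\rho p\log^2(2p/\rho)+Ck'q.$$

Call the Hermitian spaces *type A* and the others *type B*. Almost surely $X=\sum_{i=1}^p\lambda_iw_i$ with $\lambda_1>\cdots>\lambda_p$, and $\lambda_p>0$ in type B. The $w_i$ have unit norm, orthogonal column spaces and orthogonal row spaces. The $\lambda_i$ are the eigenvalues in type A and the singular values in type B. For real and complex skew-symmetric matrices the singular values are instead $\lambda_i/\sqrt2$, each taken twice.

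The Jacobian of this decomposition [12, Chapter I, Section 5] is proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\quad\text{(type A)},\qquad\prod_i|\lambda_i|^\kappa\prod_{i<j}|\lambda_i^2-\lambda_j^2|^\beta\quad\text{(type B)}.\tag{5.1}$$
Here $\beta\in\{1,2,4\}$. For rectangular spaces $\kappa=\alpha(q-p+1)-1$, and otherwise $\kappa\in\{0,1,2,5\}$. We use the interlacing, Weyl, Lidskii–Mirsky and von Neumann inequalities [4], which pass to $\mathbb H$ through its complex representation.

*The estimator.* Call the space *wide* if it is rectangular and $\kappa>C_1p$, where $C_1\ge16$ is a large constant. If it is not wide, put $A(x)=x^2/2$ and, according to type,
$$P(x)=\prod_j(x-\lambda_j)^\beta\quad\text{or}\quad P(x)=x^\kappa\prod_j(x^2-\lambda_j^2)^\beta.$$
If it is wide, omit the factor $x^\kappa$ and put $A(x)=x^2/2-\frac\kappa2L(x^2)$. Here $L$ is the logarithm, continued by its tangent below $\kappa/4$. In all cases $\deg P\le Cp$ and $-3\le A''\le5$. With $\Psi$ as in Section 4, set
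$$a(x)=A'(x)-6x+\Psi'(x),\qquad\hat\theta=\sum_ia(\lambda_i)w_i.\tag{5.2}$$
The function $a$ is odd in type B.

In the wide case use (5.2) on $\Omega=\{\lambda_p^2\ge\kappa/2\}$, and put $\hat\theta=X$ elsewhere. After a rotation, $q-p$ columns of $X$ are pure noise. The usual net bound for their least singular value gives $\Pr(\Omega^c)\le Ce^{-c\kappa}$ if $C_1$ is large. So $E[\|Z\|^2;\Omega^c]\le C$, and we may work on $\Omega$. In the other cases $\Omega$ is the whole space.

The estimator and the cones are equivariant under the classical group. We may therefore give $\theta$ the invariant prior on its orbit. The function $\Phi(x)=\log Ee^{\langle\theta,x\rangle}$ is convex and invariant, and
$$\log E[e^{\langle\theta,\nu\rangle}\mid X]=\Phi(X+\nu)-\Phi(X).\tag{5.3}$$
We also write $\Phi(\lambda)$ for $\Phi(\sum\lambda_iw_i)$. This is convex and symmetric on $\mathbb R^p$, and even in each coordinate in type B. Let $e_i$ be the coordinate vectors.

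LEMMA 5.1. *There is a function $\ell=\ell(X)\ge0$ with $E[\ell;\Omega]\le C\log2p$ such that, on $\Omega$, for all $i$ and all $s>0$,*
$$\Phi(\lambda\pm se_i)-\Phi(\lambda)\le\ell\pm s\,a(\lambda_i)+s\,\sigma[\lambda_i-s,\lambda_i+s].$$

PROOF. Permute the $\lambda_i$ at random, and in type B give them random signs. Let $\Phi_i$ be $\Phi$ as a function of its $i$th coordinate. Write $P=FQ$, where $F$ is $(x-\lambda_i)^\beta$ or $(x^2-\lambda_i^2)^\beta$. By (5.1), unless the space is wide, the conditional density of $\lambda_i$ given the other coordinates is
$$g_i(x)=\text{const}\cdot e^{\Phi_i(x)-A(x)}|Q(x)|.$$

In the wide case, choose the constant so that $g_i$ equals that density for $|x|\ge\sqrt\kappa/2$. Then $g_i$ dominates the density everywhere, and is at most $C$ times it for $|x|\ge\sqrt\kappa/2-1$. Suppose the other coordinates satisfy $\lambda_j^2\ge\kappa/2$. For $x^2\le\kappa/4$, the derivative of $\log|Q|-A$ with respect to $x^2$ is at least $\frac32-16p/\kappa>0$. Since $\Phi_i$ is even and convex, $g_i$ attains its maximum in $|x|\ge\sqrt\kappa/2$.

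Let $x_0$ maximize $g_i$, and put $S(s)=Q(x_0+s)Q(x_0-s)/Q(x_0)^2$. For $|s|\le1$, convexity gives
$$g_i(x_0)^2\ge g_i(x_0+s)g_i(x_0-s)\ge e^{-5}|S(s)|\,g_i(x_0)^2.$$
So $|S|\le e^5$ on $[-1,1]$. Markov's inequality for polynomials then gives $S\ge\frac12$ for $|s|\le c/p^2$. Thus $g_i\ge c\,g_i(x_0)$ within $c/p^2$ of $x_0$, and
$$\sup g_i\le Cp^2.\tag{5.4}$$

Let $\gamma_i$ be the smaller of 1 and the distance from $\lambda_i$ to the other zeros of $P$. By (5.4), $\Pr(\Omega,\ \gamma_i<\eta)\le Cp^3\eta$. Each ordered $\lambda_j$ is a 1-Lipschitz function of $Z$, and so has variance at most 1. With probability at least $1-p/t^2$, therefore, $\lambda_i$ lies in a fixed set of length at most $4pt$. Taking $t=\eta^{-1/3}$ gives $\Pr(g_i(\lambda_i)<\eta)\le5p\eta^{2/3}$. It follows that
$$\ell=C\max_i\{\log(2p/\gamma_i)+\log^+(1/g_i(\lambda_i))\}$$
satisfies $E[\ell;\Omega]\le C\log2p$.

Put $\tau=|Q(\lambda_i)|$ in type A, and $\tau=(1+|\lambda_i|)^\beta|Q(\lambda_i)|$ in type B. For $x=\lambda_i+s$ with $s$ real,
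$$\log|F(x)Q(\lambda_i)|\le\log\tau+C+s^2/2.$$
With (5.4) and $A''\le5$, this gives
$$\Phi_i(x)-\Phi_i(\lambda_i)\le\log\frac{Cp^2\tau}{g_i(\lambda_i)}-3\lambda_i^2+\{A'(\lambda_i)-6\lambda_i\}s+W(x).$$
The left side is convex, so $W$ may be replaced by $\Psi$.

Take $\varepsilon=\gamma_i/(2\deg P)$. Factoring $Q$ gives $|Q(\lambda_i+\varepsilon)Q(\lambda_i-\varepsilon)|\ge\frac34Q(\lambda_i)^2$, whence
$$\Psi(\lambda_i)\le\tfrac12\{W(\lambda_i+\varepsilon)+W(\lambda_i-\varepsilon)\}\le3\lambda_i^2-\log\tau+C\log(2p/\gamma_i).$$
Consequently
$$\Phi_i(x)-\Phi_i(\lambda_i)\le\ell+s\,a(\lambda_i)+\{\Psi(x)-\Psi(\lambda_i)-s\Psi'(\lambda_i)\}.$$
The term in braces is at most $|s|\,\sigma[\lambda_i-|s|,\lambda_i+|s|]$, which proves the lemma.

Return to the decreasing order. For index sets $I,J$, let $Y_{IJ}$ be the matrix $Y$ projected on the left onto the column spaces of the $w_i$, $i\in I$, and on the right onto the row spaces of the $w_j$, $j\in J$. Put $\Theta=\theta-\hat\theta$. The next lemma passes from single coordinates to whole blocks. Its bound involves $h_M$ on only one side of the block.

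LEMMA 5.2. *Let $I,J$ be equal or disjoint intervals of indices, and let $M\ge\max(|I|,|J|,\ell)$. On $\Omega$,*
$$E\big[\|\Theta_{IJ}\|_{\rm op}^2+\|\Theta_{JI}\|_{\rm op}^2\bigm|X\big]\le CM\max_{j\in J}h_M(\lambda_j).$$

PROOF. Let $h$ be the maximum on the right. Put $t=\sqrt{M/h}$, $S=I\cup J$ and $\Delta_i=\min_{j\in J}|\lambda_i-\lambda_j|$. Take unit vectors $u,v$ with $uv^*$ in either block, and let $\nu$ be the projection of $t\,uv^*$ onto the classical space. Then $\nu$ is supported on the two blocks, $\|\nu\|_*\le t$, and $\langle\Theta,\nu\rangle=t\operatorname{Re}u^*\Theta v$.

Let $\lambda_i+s_i$, $i\in S$, be the ordered spectral values of $X_{SS}+\nu$, and put $s_i=0$ off $S$. Then $\Phi(X+\nu)=\Phi(\lambda+s)$. For a function $b$, define
$$\mathcal D(b)=\sum_{i\in S}b(\lambda_i)\{s_i-\langle\nu,w_i\rangle\}.$$
By von Neumann's inequality, $\mathcal D(b)\ge0$ if $b$ is nondecreasing and, in type B, nonnegative on $[0,\infty)$. For the identity function,
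$$\mathcal D(\mathrm{id})\le\tfrac12\|X_{SS}\|^2+\tfrac12\|X_{SS}+\nu\|^2-\langle X_{SS},X_{SS}+\nu\rangle\le t^2/2.$$
Applying positivity to $K\,\mathrm{id}\pm b$, we obtain
$$|\mathcal D(b)|\le Kt^2/2\quad\text{if $b$ is $K$-Lipschitz, with $b(0)=0$ in type B.}\tag{5.5}$$

We claim that
$$\sum_{i\in S}|s_i|(t+\Delta_i)\le C_2t^2.\tag{5.6}$$
The Lidskii–Mirsky inequality gives $\sum|s_i|\le t$, which settles the case $I=J$. Otherwise every $\langle\nu,w_i\rangle$ vanishes, and there are three cases.

(i) The values in $I$ lie above those in $J$. Interlacing gives $s_i\ge0$ on $I$. Apply (5.5) to $b(x)=(x-\max_J\lambda_j)^+$.

(ii) They lie below, in type A. Then $s_i\le0$ on $I$. Apply (5.5) to $b(x)=(\lambda_*-x)^+$, where $\lambda_*=\min_J\lambda_j$.

(iii) They lie below, in type B. The matrix $X_{SS}+\nu$ is the sum of the Schur complement $X_{II}-\nu_{IJ}X_{JJ}^{-1}\nu_{JI}$ and a matrix with the rank of $X_{JJ}$. The Weyl and Lidskii–Mirsky inequalities give $\sum_Is_i^+\le Ct^2/\lambda_*$, so $\sum_I\Delta_is_i^+\le Ct^2$. Also
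$$\sum_I\Delta_is_i=\mathcal D(\lambda_*)-\mathcal D(\min(\cdot,\lambda_*))\ge-t^2/2.$$
These two bounds prove (5.6).

By (5.6), $s$ lies in the convex hull of the points $\pm t_ie_i$, $i\in S$, where $t_i=C_2t^2/(t+\Delta_i)$. For $j\in J$ and $z\ge t$, (4.1) gives
$$\sigma[\lambda_j-z,\lambda_j+z]\le2hz.\tag{5.7}$$
Thus $t_i\,\sigma[\lambda_i-t_i,\lambda_i+t_i]\le Ct_ih(t+\Delta_i)\le CM$. Convexity and Lemma 5.1 now yield
$$\Phi(X+\nu)-\Phi(X)-\langle\hat\theta,\nu\rangle\le CM+\mathcal D(a).$$

To bound $\mathcal D(a)$, let $\Lambda$ consist of the $\lambda_j$, $j\in J$, together with their negatives in type B. By (5.2) and (5.7), $|a(x)-a(y)|\le3h(t+|x-y|)$ for $y\in\Lambda$ and all $x$. Put $b(x)=\min_{y\in\Lambda}\{a(y)+3h|x-y|\}$, and in type B replace $b$ by its odd part. Then $b$ is $3h$-Lipschitz and $|a-b|(\lambda_i)\le6h(t+\Delta_i)$. The terms $\langle\nu,w_i\rangle$ vanish unless $I=J$, and their absolute sum is at most $t$. So (5.5) and (5.6) give $\mathcal D(a)\le Cht^2=CM$.

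By (5.3), therefore, $E[\exp(t\operatorname{Re}u^*\Theta v)\mid X]\le e^{CM}$. Summing over $\frac14$-nets of $u$ and $v$, which have at most $e^{CM}$ elements, gives $E[\exp(t\|\Theta_{IJ}\|_{\rm op}/2)\mid X]\le e^{CM}$. The same holds for $\Theta_{JI}$. The second moments are thus at most $CM^2/t^2=CMh$.

PROOF OF THEOREM 5.1. We cut the matrix into blocks on which every member of the cone has small nuclear norm. This borrows two known ideas: the decay of singular values under low displacement rank [2], and semi-separated pair decompositions [1].

Put $H=H'=X$ in type A, and $H=XX^*$, $H'=X^*X$ in type B. Let $\mu_i$ be the eigenvalue of $H$ belonging to $w_i$. If $\nu\in\mathcal C_{k,k'}(X)$ and $I,J$ are disjoint, then
$$\operatorname{rank}(\nu_{IJ}H'-H\nu_{IJ})\le k+k'.\tag{5.8}$$
In type B this follows from $\nu H'-H\nu=(\nu X^*-X\nu^*)X-X(X^*\nu-\nu^*X)$.

For $m=\rho,2\rho,4\rho,\dots$, stopping at the first $m\ge p$, cut $\{1,\dots,p\}$ into consecutive *cells* of $m$ indices, the last possibly shorter. Measure diameters and distances by the $\mu_i$. Two cells of one level are *far* if they are distinct and their distance is at least the smaller diameter. Otherwise they are *near*. Children of far cells are far.

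Take as *blocks* the far pairs whose parents are near, together with the near pairs of the lowest level. These partition $\{1,\dots,p\}^2$. A cell is near at most three cells of diameter at least its own: itself and one on each side. So each block can be charged to one of its two cells, with no cell charged more than $C$ times.

On every block,
$$\|\nu_{IJ}\|_*\le2\sqrt\rho\,\|\nu_{IJ}\|.\tag{5.9}$$
At the lowest level the rank is at most $2\rho$, so this is clear. For a far pair, suppose by symmetry that $I$ has the smaller diameter. Subtract the midpoint of its $\mu$-range from $H$ and $H'$. The map $\mathcal KY=HYH'^{-1}$ on this block then has norm at most $\frac13$ in both norms. By (5.8), $\nu_{IJ}-\mathcal K\nu_{IJ}$ has rank at most $\rho$. Hence
$$\tfrac23\|\nu_{IJ}\|_*\le\|\nu_{IJ}-\mathcal K\nu_{IJ}\|_*\le\tfrac43\sqrt\rho\,\|\nu_{IJ}\|.$$

Let $\nu^0$ be the part of $\nu$ outside all blocks. In a rectangular space $\nu^0=\nu\Pi$, where $\Pi$ projects onto the kernel of $X$. Since $X^*\nu\Pi=(1-\Pi)(X^*\nu-\nu^*X)\Pi$, its rank is at most $k'$. In a square space its rank is at most 2, and $q\le3p$. Also $\langle\Theta,\nu^0\rangle=-\langle Z,\nu^0\rangle$ and $E\|Z\|_{\rm op}^2\le Cq$.

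By (5.9) and the Cauchy–Schwarz inequality, the expectation in the theorem is therefore at most
$$C(p+k'q)+C\rho\,E\Big[\sum_{\text{blocks}}\|\Theta_{IJ}\|_{\rm op}^2;\ \Omega\Big].\tag{5.10}$$

At level $m$ take $M=m+\ell$, and put $h_J=\max_{j\in J}h_M(\lambda_j)$. An interval $B$ contains values $\lambda_j$ from at most $2+\#B/m$ cells. By Lemma 4.1, for $h\ge200$ at most $Cp/(mh)$ cells have $h_J>h$, and none do if $h>Cp/m$. Integrating over $h$ gives
$$\sum_Jh_J\le C(p/m)\log(4p/m).$$
Apply Lemma 5.2 to each block, with $J$ the cell charged. The expectation in (5.10) is at most
$$Cp\sum_m\Big(1+\frac{\log2p}m\Big)\log\frac{4p}m\le Cp\log^2(2p/\rho),$$
because $\log2p\le C\rho\log(2p/\rho)$. The theorem follows.

The theorem also holds for traceless Hermitian matrices. Add an independent standard normal coordinate along the identity, which does not change the cone. Then average the estimator over that coordinate and apply Jensen's inequality.

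PROOF OF (2.1). Decompose $V$ by Theorem 3.1. Let $\hat\theta$ be $X_0$ on $V_0$, and the estimator of Theorem 5.1 on each other $V_j$. Put $\delta(X)=N_X\hat\theta$, and let $d_j=\rho_jp_j$. By the Cauchy–Schwarz inequality across the summands,
$$\begin{aligned}R(\theta,\delta)-\underline r(\theta)&=E_\theta\sup_{\nu\in N(X),\ \|\nu\|\le1}\langle\theta-\hat\theta,\nu\rangle^2\\&\le\dim V_0+C\sum_j\{k_j'q_j+d_j\log^2(2p_j^2/d_j)\}.\end{aligned}$$
By (3.1), $\dim V_0+\sum(k_j'q_j+d_j)\le Cd$. Since $p_j^2/d_j\le p_j\le Cd$, the right side is at most $Cd\log^2(2d)$.

On the other hand, $\sum p_j^2\le2n$. The function $x\log^2(e+y/x)$ is concave, homogeneous and increasing in both variables. So the right side is also at most $Cd\log^2(2n/d)$. This completes the proof of Theorem 2.1.

**6. Two examples.** (a) A matrix with side information.

Observe a real $p\times p$ matrix, together with $k$ vectors indexed by its rows and $k$ indexed by its columns, all with standard normal errors. Let $G=O(p)\times O(p)$ rotate rows and columns. For $k\ge1$ an invariant rule need not keep the singular vectors of the observed matrix, so the envelope is not determined by singular value shrinkage.

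The generic stabilizer is finite, so $d=(2k+1)p$. The excess lies between $(2k+1)p$ and $C(k+1)p\log^2(2+p/(k+1))$. The envelope can be attained up to $o(n)$, uniformly over all means, if and only if $k=o(p)$.

(b) Three-way arrays.

Let $V=\mathbb R^{p_1}\otimes\mathbb R^{p_2}\otimes\mathbb R^{p_3}$, with $2\le p_1\le p_2\le p_3$, and let $G=O(p_1)\times O(p_2)\times O(p_3)$. Put $m=p_1p_2$.

If $p_3\le m$, then $d\ge n-\dim G\ge n/8$. If $p_3\ge m$, the invariants of $O(p_3)$ form an $m\times m$ Gram matrix, and $m^2/4\le d\le m(m+1)/2$. So $d/n$ is of order $\min(1,p_1p_2/p_3)$, and the excess is $o(n)$ exactly when $p_1p_2=o(p_3)$.

For two-way arrays, by contrast, $d=\min(p,q)$ and the excess is always $o(n)$. A single further slice changes the answer: for $2\times p\times p$ arrays, the excess is at least one eighth of the minimax risk.
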